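# Norm-bounded Transformers Generalize from Polylogarithmic Training Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long the training inputs of a softmax transformer must be for its accuracy to carry over to every length. We consider transformers with $k$ layers, weight norms at most $L$, and an analytic activation such as GELU. For unmasked attention, two such models that agree within $\epsilon$ up to length $O(\log^3(1/\epsilon))$ agree within $3\epsilon$ on all inputs. The constant depends on $(k,L)$ and the activation, but not on the vocabulary, dimension, width or number of heads. The exponent $3$ is optimal. Earlier bounds were polynomial in $1/\epsilon$ and covered at most two layers. The proof places the transformer close to a ball in the space of a recursive kernel, which also gives a polynomial-time learner that needs only short inputs. For causal attention, polylogarithmic length suffices at every depth when the short inputs are fitted exactly or nearly so.

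## 1 Introduction

A transformer processes inputs of any length with one set of weights, and it is routinely run on inputs longer than those it was trained on. This happens in language modeling, in-context learning and learning on sets. In experiments, accuracy sometimes survives the change of length and sometimes collapses [1].

Theory has only recently taken up the basic question. Suppose that a model is within $\epsilon$ of its target on all inputs of length at most $N$. How large must $N$ be to force an error of $O(\epsilon)$ at every length?

Huang et al. [11] show that an idealized learner, which fits all inputs up to a growing length, eventually becomes correct at all lengths for a broad class of targets. They do not bound the length at which this happens. Chen, Ma and Li [6] obtain explicit bounds for automata and for restricted counting programs related to transformers. Their results concern exact identification in discrete classes.

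Izzo, Nichani and Lee [12] give quantitative bounds for transformers with one or two layers. They simulate each long input by a short input on which both models behave almost the same. The resulting training length is polynomial in $1/\epsilon$. This leaves open what happens at greater depth, and whether polynomial length is needed. Simulation by one short input cannot improve on it, because an input of length $N$ has no token frequency strictly between $0$ and $1/N$.

For models on sets and graphs, Levin et al. [13] derive size generalization from convergence to a limit object, again at polynomial rates. Díaz et al. [9] study invariant polynomials of fixed degree, for which data of bounded size can determine the predictor at all sizes. Softmax transformers are not polynomials.

The computational question is also largely open. Efficient learning algorithms are known for linear attention [17], and for one softmax layer under assumptions on the weights and the input distribution [5].

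### 1.1 Our contribution

For unmasked transformers of any fixed depth with analytic activations, we determine the required training length up to a power of $\log\log(1/\epsilon)$. It is $O(\log^3(1/\epsilon))$, and it is $\Omega((\log(1/\epsilon)/\log\log(1/\epsilon))^3)$ already for one layer. We also give a polynomial-time algorithm that learns from inputs of this length and is accurate at all lengths.

Our starting point is the recursive kernel of Zhang, Lee and Jordan [19], which builds on Shalev-Shwartz, Shamir and Sridharan [15]. They write a deep network as a linear function of an iterated tensor lift, and bound its norm layer by layer without reference to the width. They use this norm to control the number of samples. We use it to control their length. With an average over tokens placed between two lifts, a function of norm $B$ essentially involves only $O(\log(B/\epsilon))$ tokens at a time. Its mean on a random input of length $n$ is then close to a low-degree polynomial in $1/n$, which can be extrapolated.

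The extrapolation inequality comes from Zhandry's analysis of small-range distributions [18]. The matching construction adapts the collision algorithm of Brassard, Høyer and Tapp [4]. Polynomial approximation was combined with such kernels by Goel et al. [10], and kernels on mean embeddings appear in Christmann and Steinwart [7].

For causal attention we prove a weaker statement. Polylogarithmic length suffices if the fit on short inputs is exact or nearly exact, but we do not determine the exponent. Our models also lack the positional terms and nonsmooth activations allowed in [12]. Some smoothness is necessary, since ReLU requires length $\Omega(1/\epsilon)$.

Section 2 defines the model. Section 3 gives the algorithm and the upper bounds, and Section 4 gives the lower bound. The longer proofs are in the appendix.

## 2 Problem Setup

The vocabulary $\mathcal X$ is a finite or infinite Borel subset of the unit ball of $\mathbb R^d$. On an input $X=(x_1,\dots,x_n)\in\mathcal X^n$, a transformer starts from $h_i=x_i$ and applies $k$ layers. Each layer has its own weights and maps $(h_i)$ to $(h_i')$ by

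$$
z_i=h_i+\sum_a V_a\frac{\sum_j e^{\langle h_i,A_ah_j\rangle}h_j}{\sum_j e^{\langle h_i,A_ah_j\rangle}},
\qquad
h_i'=z_i+\sum_b\sigma(\langle w_b,z_i\rangle+c_b)\,v_b .
$$

Here $a$ indexes heads and $b$ indexes neurons. Attention is *unmasked* if $j$ ranges over all positions, and *causal* if it ranges over $j\le i$. The output is $f(X)=\langle u,h_n\rangle$, read after the last layer. For $k=1$, the two forms give the same output. There are no positional encodings or normalization layers.

**Assumption 1.** For some $L\ge1$, we have $\|u\|\le L$, and every layer satisfies

$$
\|A_a\|_F\le L,\qquad \sum_a\|V_a\|_{\rm op}\le L,\qquad \|w_b\|,\,|c_b|\le L,\qquad \sum_b\|v_b\|\le L .
$$

Let $\mathcal T_{k,L,\sigma}$ be the unmasked transformers satisfying Assumption 1, and let $\mathcal C_{k,L,\sigma}$ be the causal ones. The numbers of heads and neurons are unrestricted.

We measure a function $\phi$ at length $n$ in one of two ways.

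* In the *worst case*, $\|\phi\|_n=\sup_{X\in\mathcal X^n}|\phi(X)|$.
* In the *average case*, a query $x\in\mathcal X$ and a distribution $\mu$ on $\mathcal X$ are drawn from an arbitrary fixed joint law. The input consists of $n-1$ independent draws from $\mu$, followed by $x$. Then $\|\phi\|_n=(\mathbb E\,\phi(X)^2)^{1/2}$. This is the usual model of in-context learning.

In both cases, write

$$
e_N(\phi)=\max_{n\le N}\|\phi\|_n,\qquad e_\infty(\phi)=\sup_{n\ge1}\|\phi\|_n .
$$

We seek a small $N$ such that any two transformers $f,g$ in the class satisfy

$$
e_\infty(f-g)\le \tfrac32\,e_N(f-g)+\epsilon. \tag{1}
$$

The upper bounds need the first of the following properties. The lower bound needs both.

**Definition 1 (analytic activation).** A real function $\sigma$ is analytic if it extends holomorphically to a neighborhood of the strip $|\operatorname{Im}z|\le1$, with $|\sigma(z)|\le C_\sigma(1+|z|)$ on the strip.

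**Definition 2 (nondegenerate activation).** Let $\sigma(z)=\sum_j\beta_jz^j$ near zero. Call $D$ *good* if $|\beta_D|\ge D^{-D}$. The activation is nondegenerate if, for all large $j$, at least one of $j$ and $j+1$ is good.

Throughout, $\sigma$ is analytic unless stated otherwise.

## 3 Algorithm and Theoretical Result

For $v$ in the unit ball of a Hilbert space, the lift used in [15, 19] is

$$
\psi(v)=\bigoplus_{j\ge0}2^{-(j+1)/2}v^{\otimes j},
\qquad
\langle\psi(v),\psi(v')\rangle=\frac1{2-\langle v,v'\rangle}.
$$

Its values lie in a unit ball, and so do their averages. We may therefore average and lift again. For an input $X$ with last token $x$ and empirical measure $\mu=\frac1n\sum_i\delta_{x_i}$, define

$$
\Psi(X)=\psi(x)\otimes\psi\Big(\int\psi(y)\,d\mu(y)\Big).
$$

The associated kernel compares inputs of any two lengths:

$$
K(X,X')=\frac1{2-\langle x_n,x'_{n'}\rangle}
\left(2-\frac1{nn'}\sum_{i,j}\frac1{2-\langle x_i,x_j'\rangle}\right)^{-1}.
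$$

It satisfies $K(X,X)\le1$ and takes $O(nn'd)$ operations to evaluate. Let $\mathcal F_B$ be the ball of radius $B$ in its reproducing kernel Hilbert space.

Call $\phi$ a *polynomial of order $D$* if, for a bounded measurable $G$,

$$
\phi(X)=\int G(x,y_1,\dots,y_D)\,d\mu(y_1)\cdots d\mu(y_D). \tag{2}
$$

The blocks $j>D$ of the outer lift have total squared norm at most $2^{-D}$. Dropping them shows that every function in $\mathcal F_B$ is uniformly within $B2^{-D/2}$ of a polynomial of order $D$.

### 3.1 Algorithm

The learner performs norm-constrained kernel regression on short inputs.

> **Algorithm 1: Kernel regression from short inputs**
>
> **Input:** Examples $(X_i,y_i)_{i=1}^m$, with lengths drawn uniformly from $\{1,\dots,N\}$; radius $B$.
>
> Find $\widehat\alpha$ minimizing $\frac1m\sum_j\big(\sum_i\alpha_iK(X_i,X_j)-y_j\big)^2$ subject to $\sum_{i,j}\alpha_i\alpha_jK(X_i,X_j)\le B^2$.
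>
> **Output:** $\widehat f(X)=\sum_i\widehat\alpha_iK(X_i,X)$.

The program is convex. By the representer theorem, it minimizes the empirical loss over $\mathcal F_B$. The predictor is defined at every length, and its evaluation time is linear in that length.

### 3.2 Main Result

The first lemma places transformers near $\mathcal F_B$. The argument of [19] needs power series that converge on a large disc, and the division in softmax has no such series. Appendix A handles this by deforming the nonlinearities with one auxiliary parameter.

**Lemma 1.** There is $F=F(k,L)\le\exp((2L)^{O(k)})$, with constants depending only on $\sigma$, such that the following holds. For $0<\eta\le1/2$, every $f\in\mathcal T_{k,L,\sigma}$ is within $\eta$ of a function in $\mathcal F_{\eta^{-F}}$, uniformly over inputs of all lengths.

The second lemma says that polynomials generalize in length. It is proved in Appendix B.

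**Lemma 2.** If $\phi$ is a polynomial of order $D\ge1$ and $N\ge2560D^3$, then $e_\infty(\phi)\le\frac32e_N(\phi)$, in both the worst and the average case.

Put $D(\eta)=\lceil2(F+1)\log_2(1/\eta)\rceil$. Every function in $\mathcal F_{\eta^{-F}}$ is within $\eta$ of a polynomial of order $D(\eta)$. Hence every $f\in\mathcal T_{k,L,\sigma}$ is within $2\eta$ of one. If $\phi$ is uniformly within $\Delta$ of such a polynomial, Lemma 2 gives

$$
e_\infty(\phi)\le\tfrac32e_N(\phi)+\tfrac52\Delta
\qquad\text{for }N\ge2560\,D(\eta)^3. \tag{3}
$$

Taking $\phi=f-g$, $\Delta=4\eta$ and $\eta=\epsilon/10$ proves our main result.

**Theorem 1.** Let $f,g\in\mathcal T_{k,L,\sigma}$ and $0<\epsilon\le1/2$. Inequality (1) holds, in both the worst and the average case, whenever

$$
N\ge2560\,D(\epsilon/10)^3=O\big(F^3\log^3(1/\epsilon)\big).
$$

Inequality (3) applies to the learned predictor as well.

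**Theorem 2.** Fix $(k,L,\sigma)$. Suppose that examples are drawn independently from the average-case model, with $|y|\le1$ and $\mathbb E[y\mid X]=f(X)$ for some $f\in\mathcal T_{k,L,\sigma}$. There are choices

$$
N=O(\log^3(1/\epsilon)),\qquad B=\mathrm{poly}(1/\epsilon),\qquad m=\mathrm{poly}(1/\epsilon)\log(2/\delta)
$$

for which Algorithm 1 achieves $e_\infty(\widehat f-f)\le\epsilon$ with probability at least $1-\delta$. It runs in time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$.

*Proof.* Set $B=\eta^{-F}$ and $N=2560D(\eta)^3$. By the Rademacher bound for kernel classes [3], with probability $1-\delta$ the empirical and true squared losses differ by $O(B^2\sqrt{\log(2/\delta)/m})$, uniformly on $\mathcal F_B$. Choose $m$ so that this is at most $\eta^2/2$, and solve the program to accuracy $\eta^2$. Comparison with the approximant from Lemma 1 gives

$$
\frac1N\sum_{n\le N}\|\widehat f-f\|_n^2\le3\eta^2 .
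$$

Thus $e_N(\widehat f-f)\le\sqrt{3N}\,\eta$. Applying (3) with $\Delta=3\eta$ gives $e_\infty(\widehat f-f)=O(\sqrt N\eta)=O(F^{3/2}\sqrt\eta)$. Take $\eta$ to be a small constant multiple of $\epsilon^2/F^3$. ∎

With a causal mask, the output is no longer a function of the last token and the empirical measure. We can still expand it into multilinear terms and recover it from random subsequences, provided that different positions are kept with different probabilities. Appendix C proves the following.

**Theorem 3.** There are $c>0$ and $N_0$, depending only on $(k,L,\sigma)$, such that for all $f,g\in\mathcal C_{k,L,\sigma}$ and $N\ge N_0$, the worst-case errors satisfy

$$
e_N(f-g)\le e^{-N}\quad\Longrightarrow\quad e_\infty(f-g)\le\exp(-N^c).
$$

In particular, for small $\epsilon$, an exact fit up to length $\lceil\log^{1/c}(1/\epsilon)\rceil$ guarantees error at most $\epsilon$ everywhere.

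### 3.3 Examples

GELU is $z$ times the Gaussian distribution function, which is bounded on the strip. Its coefficients satisfy $|\beta_{2j+2}|^{-1}=\sqrt{2\pi}\,2^jj!\,(2j+1)$, so it is analytic and nondegenerate.

The function $\tanh$ is bounded on the strip and has $|\beta_{2j-1}|\ge(2/\pi)^{2j}$. It therefore has both properties. So do the sigmoid, SiLU and softplus, which are obtained from it by affine changes, multiplication by $z$ and integration.

ReLU behaves differently. Uniform attention computes the frequency $p$ of a token, and three neurons then compute

$$
(p)_+-2\big(p-\tfrac1{2N}\big)_++\big(p-\tfrac1N\big)_+ .
$$

This vanishes on every input of length at most $N$, but equals $1/(2N)$ on an input of length $2N$. With ReLU, even an exact fit requires length $\Omega(1/\epsilon)$.

## 4 Hardness Result

The cube in Theorem 1 comes from an interpolation inequality, and one might suspect that it is an artifact of the proof. The next theorem shows that transformers attain it. The construction, given in Appendix D, detects that a short input has few distinct tokens by using a polynomial of degree $O(N^{1/3})$.

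**Theorem 4.** Let $\sigma$ be analytic and nondegenerate. For every sufficiently small $\epsilon$, there are a finite vocabulary, a transformer $f\in\mathcal T_{1,1,\sigma}$ and a length

$$
N=\Omega\left(\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^3\right)
$$

such that, in the worst case, $e_N(f)\le\epsilon$ and $e_\infty(f)>3\epsilon$.

Thus (1) fails for $f$ and $g=0$. Adding layers with zero weights extends this to every $k,L\ge1$, with either form of attention.

Exponential dependence on $L$ is also unavoidable. On two orthonormal tokens, one head can compute $pe^\lambda/(pe^\lambda+1-p)$, where $p$ is the frequency of the first token. The choices $\lambda=L/2$ and $\lambda=L/4$ agree within $Ne^{-L/4}$ up to length $N$. For large $L$, they differ by nearly $1$ at $p\approx e^{-3L/8}$.

## 5 Conclusion

A norm bound in a recursive kernel space controls the length of the training data as well as its amount. For unmasked transformers with bounded depth and norms, and any of the smooth activations above, the required length is $\log^{3+o(1)}(1/\epsilon)$. Causal transformers need only polylogarithmic length under a nearly exact fit. It remains open whether they satisfy (1) at such lengths, and how positional encodings change the answer.

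# Appendix

## A Proof of Lemma 1

Without a mask, the state at a position depends only on its token and on $\mu$. Suppressing $\mu$, we split a layer into eight steps:

$$
\begin{aligned}
&1.\ \ s_a=\langle h(x),A_ah(y)\rangle, &&2.\ \ E_a=\exp(s_a),\\
&3.\ \ (Z_a,Y_a)=\textstyle\int E_a\cdot(1,h(y))\,d\mu(y), &&4.\ \ r_a=1/Z_a,\\
&5.\ \ z=h+\textstyle\sum_ar_aV_aY_a, &&6.\ \ p_b=\langle w_b,z\rangle+c_b,\\
&7.\ \ o_b=\sigma(p_b), &&8.\ \ h'=z+\textstyle\sum_bo_bv_b .
\end{aligned}
$$

With the readout, there are $S=8k+1$ steps.

Attention takes convex combinations and $\sigma$ grows at most linearly. So all states $h,z$ have norm at most some $R=(2L)^{O(k)}$ with $R\ge2$. Put $\Lambda=LR^2$. The arguments of $\exp$ and $\sigma$ lie in $I=[-\Lambda,\Lambda]$, and those of the reciprocal lie in $I=[e^{-\Lambda},e^\Lambda]$.

Let $M=Ce^{2\Lambda}$, with $C=C(\sigma)$ large. Then $M\ge\max(8,L)$, and $M$ bounds every intermediate quantity. Each interval $I$ lies in $[-M,M]$ and has length at least $2$. Each of the three nonlinearities $\varphi$ is holomorphic and bounded by $M$ within distance $2/M$ of its interval. Set

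$$
s=\frac1{2M^2},\qquad \rho=\frac{s^2}2,\qquad \theta=\rho\,(4M^2)^{-S},\qquad
\kappa=\Big\lceil\frac1s\ln\frac{64M^3}\theta\Big\rceil .
$$

**Deforming the nonlinearities.** Let $\ell$ map $I$ affinely onto $[-1,1]$. For $r\le1$, the ellipse $\mathcal E_r=\{\cos w:|\operatorname{Im}w|\le r\}$ lies within distance $2r$ of $[-1,1]$ and contains all points within distance $r^2/2$. Hence $\varphi\circ\ell^{-1}$ is bounded by $M$ on $\mathcal E_{2s}$. Bernstein's bound [16, Theorem 8.1] gives a Chebyshev expansion

$$
\varphi=\sum_ja_j\,T_j\circ\ell,\qquad |a_j|\le2Me^{-2sj}.
$$

Group its terms, and introduce a parameter $t$:

$$
q_l=\sum_{l\kappa\le j<(l+1)\kappa}a_j\,T_j\circ\ell,
\qquad
\varphi^{[t]}=\sum_{l\ge0}t^lq_l .
$$

Within distance $\rho$ of $I$ we have $|T_j\circ\ell|\le e^{sj}$. Thus $|q_l|\le8M^3e^{-s\kappa l}\le\theta8^{-l}$ there, for $l\ge1$. On this neighborhood the series converges uniformly for $|t|\le2$, and

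$$
\varphi^{[1]}=\varphi,\qquad |\varphi^{[t]}-\varphi|\le\theta. \tag{4}
$$

Let $\widetilde q_l$ be $q_l$ with its monomial coefficients replaced by their absolute values. The absolute coefficients of $T_j$ sum to at most $3^j$. Therefore, for $\lambda\ge M$,

$$
\widetilde q_l(\lambda)\le2M\sum_{j<(l+1)\kappa}(6\lambda)^j\le(6\lambda)^{(l+1)\kappa}. \tag{5}
$$

**Uniform approximation.** Let $f^{[t]}$ be the transformer with each $\varphi$ replaced by $\varphi^{[t]}$, and with inner products extended bilinearly. Fix $|t|\le2$. Suppose that all quantities computed so far are within $\Delta\le\rho$ of their true values.

After an algebraic step, the deviation is at most $\Delta+L(2M\Delta+\Delta^2)\le4M^2\Delta$. After a nonlinear step, it is at most $M^2\Delta+\theta$, by Cauchy's estimate for $\varphi'$ and by (4). By induction, the deviation after $i$ steps is at most $(4M^2)^i\theta\le\rho$.

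So $f^{[t]}(X)=\sum_jt^jf_j(X)$ is holomorphic for $|t|<2$ and stays within $1$ of $f(X)$. Cauchy's estimate gives $|f_j|\le2^{-j}$ for $j\ge1$. Setting $t=1$,

$$
\Big|f-\sum_{j\le J}f_j\Big|\le2^{-J}\quad\text{on all inputs}. \tag{6}
$$

**The kernel norm.** This step adapts the induction of [19, Lemma 1]. Write $\bar y_b=\int y^{\otimes b}d\mu(y)$. For a tuple $\alpha=(a,a';b_1,\dots,b_j)$ of nonnegative integers, let

$$
\Theta_\alpha=x^{\otimes a}\otimes y^{\otimes a'}\otimes\bar y_{b_1}\otimes\cdots\otimes\bar y_{b_j},
\qquad |\alpha|=a+a'+\sum_i(b_i+2).
$$

An *expression* is a finite sum $h=\sum_\alpha U_\alpha\Theta_\alpha$, where the $U_\alpha$ are linear maps. Its *cost* is $[h]=\sum_\alpha2^{|\alpha|/2}\|U_\alpha\|_{\rm op}$. Expanding the lifts gives

$$
\Psi=\bigoplus_{\alpha:\,a'=0}2^{-|\alpha|/2-1}\Theta_\alpha .
$$

So a scalar expression $h$ without $y$ has kernel norm at most $2[h]$. Cost is subadditive, and

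$$
[Vh]\le\|V\|_{\rm op}[h],\qquad [h\otimes h']\le[h][h'],\qquad \Big[\int h\,d\mu(y)\Big]\le2[h].
$$

The second inequality holds because permuting tensor factors is an isometry. The third holds because integration increases $|\alpha|$ by two. The first two imply $[\langle h,Ah'\rangle]\le\|A\|_F[h][h']$.

Every Taylor coefficient in $t$ of every quantity in the deformed transformer is an expression. Define

$$
\lambda_0=M,\qquad \lambda_{i+1}=\lambda_i^{3\kappa},\qquad \tau=1/\lambda_S,
$$

and assign to a series $\sum_jt^jh_j$ the cost $\sum_j\tau^j[h_j]$. The same rules hold for series.

We claim that after $i$ steps all costs are at most $\lambda_i$. Initially $[x]=\sqrt2\le\lambda_0$. An algebraic step gives cost at most $\lambda_i^4\le\lambda_{i+1}$. For a nonlinear step, note that $2(6\lambda_i)^\kappa\le\lambda_{i+1}\le1/\tau$. By (5), the cost is at most

$$
\sum_{l\ge0}\tau^l(6\lambda_i)^{(l+1)\kappa}\le2(6\lambda_i)^\kappa\le\lambda_{i+1}.
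$$

This proves the claim. Consequently $\sum_{j\le J}f_j$ has kernel norm at most $2\tau^{-J}\lambda_S\le\lambda_S^{J+2}$.

Take $J=\lceil\log_2(1/\eta)\rceil$, so that $J+2\le4\log_2(1/\eta)$. With (6), this proves the lemma for

$$
F=4\log_2\lambda_S=4(3\kappa)^S\log_2M\le\exp((2L)^{O(k)}).\qquad∎
$$

## B Proof of Lemma 2

**An interpolation inequality.** We first show that a real polynomial $P$ of degree at most $J\ge1$ satisfies

$$
H:=\sup_{n\ge1}|P(1/n)|\le\tfrac32\max_{n\le N}|P(1/n)|
\qquad\text{if }N\ge320J^3. \tag{7}
$$

This is a form of the estimate in [18], and we include a proof. Note that $|P(0)|\le H$ by continuity.

Let $U=8J^3$ and $n_i=\lfloor U/i^2\rfloor$ for $1\le i\le J$. For $j\ne i$,

$$
|n_i-n_j|\ge U|i^{-2}-j^{-2}|(1-\eta_{ij}),
\qquad
\eta_{ij}=\frac{i^2j^2}{U|i^2-j^2|}\le\frac{2i^3}U\le\frac{i^2}{4J^2}.
$$

In particular, the $n_i$ are distinct. Let $\ell_i$ be the Lagrange basis for the nodes $1/n_i$. For $0\le v\le1/U$,

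$$
|\ell_i(v)|\le|\ell_i(0)|=\prod_{j\ne i}\frac{n_i}{|n_i-n_j|}
\le e^{i^2/(2J)}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|},
$$

where we used $(1-\eta_{ij})^{-1}\le e^{2\eta_{ij}}$. The last product equals

$$
\frac{2(J!)^2}{(J-i)!\,(J+i)!}=2\prod_{j=1}^i\Big(1-\frac i{J+j}\Big)\le2e^{-i^2/(2J)}.
$$

Hence $|\ell_i(v)|\le2$.

Write $P(v)=P(0)+vQ(v)$. Then $\deg Q<J$ and $|Q(1/n_i)|\le2HU/i^2$. Interpolation gives $|Q|\le4HU\pi^2/6\le53J^3H$ on $[0,1/U]$. For every $n\ge N$, it follows that

$$
|P(1/n)|\le|P(1/N)|+106J^3H/N\le|P(1/N)|+H/3 .
$$

This proves (7).

**Resampling.** Fix a query $x$ and a distribution $\mu$. Let $X^{(n)}$ consist of $n-1$ independent draws from $\mu$, followed by $x$. By (2), $\phi(X^{(n)})$ is an average over $D$-tuples of positions.

Group the tuples by which entries equal $n$, and by the pattern of equalities among the others. The expectation of $G$ is constant on each group and does not depend on $n$. A group with $b$ distinct positions other than $n$ has weight

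$$
\frac{(n-1)\cdots(n-b)}{n^D}=n^{-(D-b)}\prod_{i=1}^b\Big(1-\frac in\Big).
$$

This formula holds for all $n\ge1$. Thus $\mathbb E\phi(X^{(n)})=P(1/n)$ for a polynomial $P$ of degree at most $D$. Only $b=D$ contributes at zero, so $P(0)$ is the right side of (2).

For the worst case, let $x$ and $\mu$ be the last token and empirical measure of any input $X$. Then (7) gives $|\phi(X)|=|P(0)|\le\frac32e_N(\phi)$.

For the average case, $\phi^2$ has order $2D$. Averaging over $(x,\mu)$ shows that $\|\phi\|_n^2$ is a polynomial in $1/n$ of degree at most $2D$. Apply (7) with $J=2D$ and take square roots. ∎

## C Proof of Theorem 3

Constants $c,C$, and those in $O(\cdot)$, depend only on $(k,L,\sigma)$. We use the conformal summation method of Barvinok [2]. Complex analysis of the means of random subsequences is also used in trace reconstruction [8].

**Weighted attention.** Fix an input $X$ of length $n$. Given a lower triangular matrix $\omega$, multiply every factor $e^{\langle h_i,A_ah_j\rangle}$ in both transformers by $\omega_{ij}$. Let $\Phi(\omega)$ be the difference of their outputs. We use the norm $\|\omega\|=\max_i\sum_j|\omega_{ij}|$. Let $\mathcal W$ be the convex set of nonnegative lower triangular matrices with row sums in $[1/4,4]$.

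On $\mathcal W$, all intermediate quantities are bounded by constants, and all denominators are at least $e^{-\Lambda}/4$. As in Appendix A, a sufficiently small complex perturbation of $\omega$, of norm $\Delta$, moves the result of each step by $O(\Delta)$. So, for a constant $\rho_0\in(0,1]$, the function $\Phi$ is holomorphic and $O(1)$ within distance $\rho_0$ of $\mathcal W$.

Let $B_r$ be the $r$-linear Taylor coefficient of $\Phi$ at a point within $\rho_0/2$ of $\mathcal W$. Cauchy's estimate and polarization give $\|B_r\|\le C^{r+1}$.

**Random subsequences.** Let $m<n$ be large. For $j<n$, take independent Bernoulli variables $\xi_j$ with means $\pi_j$, where $\pi_j=1$ for $j<m$. Put

$$
W_i=1+\sum_{j<i}\xi_j,\qquad \nu_i=\mathbb EW_i,\qquad
\omega_{ij}=\frac{\xi_j}{\nu_i}\ \ (j<i),\qquad \omega_{ii}=\frac1{\nu_i}.
$$

Then $\Phi(\omega)$ is the value of $f-g$ on the retained tokens followed by $x_n$. This input has length $W_n$.

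Call the outcome *typical* if $\omega\in\mathcal W$, that is, if $\nu_i/4\le W_i\le4\nu_i$ for all $i$. Group the indices $i\ge m$ according to $\nu_i\in[2^lm,2^{l+1}m)$. By Chernoff's bound, $\nu_i/2\le W_i\le2\nu_i$ holds at both ends of every group, except with total probability $O(e^{-m/8})$. By monotonicity, the outcome is then typical.

Let $\bar\omega=\mathbb E\omega$. The fluctuation is

$$
\Xi=\omega-\bar\omega=\sum_{j\ge m}(\xi_j-\pi_j)Q_j,
$$

where $Q_j$ has entries $1/\nu_i$ in column $j$ and rows $i>j$, and zeros elsewhere. We have

$$
\max_{j\ge m}\,(1+|\pi_j|)\|Q_j\|\le\frac5m,
\qquad
\sum_{j\ge m}|\pi_j|(1+|\pi_j|)\|Q_j\|^2\le\frac{18}m. \tag{8}
$$

Indeed, $\|Q_j\|=1/\nu_{j+1}\le1/m$, and $\pi_j/\nu_{j+1}^2\le1/\nu_j-1/\nu_{j+1}$. The constants leave room for complex $\pi_j$ below. In that case, $\mathbb E$ denotes the same polynomial in the $\pi_j$ as in the real case.

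For $a\ge2$, we have $|\mathbb E(\xi_j-\pi_j)^a|\le a|\pi_j|(1+|\pi_j|)^{a-1}$. So (8) implies

$$
\sum_j|\mathbb E(\xi_j-\pi_j)^a|\,\|Q_j\|^a\le(36/m)^{a-1}.
$$

Expand an $r$-linear form $B[\Xi,\dots,\Xi]$, and group the index tuples by their pattern of equalities. Patterns with a singleton have mean zero. At most $\binom rb r^{r-b}$ patterns have $b$ blocks. For $1\le r\le m/36$, therefore,

$$
|\mathbb EB[\Xi,\dots,\Xi]|
\le\|B\|\sum_{b\le r/2}\binom rb\Big(\frac{36r}m\Big)^{r-b}
\le\|B\|\Big(\frac{144r}m\Big)^{r/2}. \tag{9}
$$

**Summing the expansion.** By the Riemann mapping theorem, there is a holomorphic function $\chi$ on a disc of radius greater than one, with $\chi(0)=0$, $\chi(1)=1$, and image within $\rho_0/6$ of $[0,1]$. For a typical outcome, $\|\Xi\|\le5$. So $\Phi(\bar\omega+\chi(t)\Xi)$ is holomorphic and $O(1)$ on this disc.

Truncate its Taylor series in $t$ at degree $J$, and set $t=1$. This gives

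$$
\Phi(\omega)=\Sigma+O(e^{-cJ}),\qquad
\Sigma=\sum_{r\le J}\gamma_rB_r[\Xi,\dots,\Xi].
$$

Here $B_r$ is taken at $\bar\omega$, and $\gamma_r$ is the sum of the coefficients of $\chi^r$ up to degree $J$. In particular, $\gamma_0=1$ and $|\gamma_r|\le C2^r$.

Choose $J=\lfloor c_0m\rfloor$ for a small constant $c_0$. The term $r=1$ has mean zero, so (9) yields

$$
|\mathbb E\Sigma-\Phi(\bar\omega)|\le C\sum_{r=2}^J(Cr/m)^{r/2}=O(1/m). \tag{10}
$$

This used only (8) and the fact that $\bar\omega$ is within $\rho_0/2$ of $\mathcal W$.

For true probabilities, applying (9) to $B_r\otimes B_r$ also gives $\mathbb E|\Sigma|^2=O(1)$. Outputs are $O(1)$ on every input. By Cauchy–Schwarz, atypical outcomes then contribute $O(e^{-cm})$, and

$$
|\mathbb E\Phi(\omega)-\mathbb E\Sigma|=O(e^{-cm}). \tag{11}
$$

**Moving from short to long.** Let $n>N$ and $m=\lfloor N/11\rfloor$. Choose

$$
\nu_i=m(i/m)^\zeta\quad(i\ge m),\qquad \pi_j=\nu_{j+1}-\nu_j\quad(j\ge m).
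$$

For $0<\zeta\le1$, the $\pi_j$ are probabilities. Let $\Gamma(\zeta)=\mathbb E\Sigma$. At $\zeta=1$ every token is kept, so $\Gamma(1)=(f-g)(X)$. For $0<\zeta\le1/\ln n$, a typical subsequence has length at most $4em\le N$. The hypothesis and (11) then give $|\Gamma(\zeta)|=O(e^{-cN})$.

Now let $\zeta$ be complex, with $\alpha=\operatorname{Re}\zeta\in(0,2)$ and $|\operatorname{Im}\zeta|<\vartheta\alpha$, where $\vartheta=\rho_0/6$. The first $m$ rows of $\bar\omega$ do not depend on $\zeta$. In row $i>m$, the entries with $m\le j<i$ are $\int_{j/i}^{(j+1)/i}\zeta v^{\zeta-1}dv$. The other $m$ nonzero entries each equal $(m/i)^\zeta/m$. Since $|v^\zeta-v^\alpha|\le\vartheta\alpha v^\alpha|\ln v|$,

$$
\|\bar\omega(\zeta)-\bar\omega(\alpha)\|
\le\int_0^1|\zeta v^{\zeta-1}-\alpha v^{\alpha-1}|\,dv+\sup_{0<v\le1}|v^\zeta-v^\alpha|
\le3\vartheta=\frac{\rho_0}2 .
$$

The matrix $\bar\omega(\alpha)$ is stochastic, so it lies in $\mathcal W$. Moreover,

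$$
|\nu_j(\zeta)|=\nu_j(\alpha),\qquad |\pi_j(\zeta)|\le2\pi_j(\alpha),\qquad
\frac{\pi_j(\alpha)}{\nu_{j+1}(\alpha)}\le\frac2{j+1}.
$$

The two quantities in (8) are therefore at most $1/m+4/m$ and $2/m+16/m$. So (10) applies, and $\Gamma$ is holomorphic and $O(1)$ on this sector.

We use the following case of the two-constants theorem [14]. There is an absolute $\theta_0\in(0,1)$ such that a holomorphic function bounded by $1$ on the unit disc, and by $\eta\le1$ on $(-1,0]$, is bounded by $\eta^{\theta_0}$ on $[0,1/2]$.

In the variable $\ln\zeta$, the sector contains a disc of fixed radius about each point of $(-\infty,0]$. We pass from $-\ln\ln n$ to $0$ in $O(\ln\ln n)$ applications of this statement. Thus, for a constant $C_1$,

$$
|(f-g)(X)|\le C\exp\big(-cN/(\ln n)^{C_1}\big).
$$

Set $c_1=1/(C_1+1)$ and $n_0=\lfloor\exp(N^{c_1})/8\rfloor$. We obtain

$$
e_{8n_0}(f-g)\le C\exp(-cN^{c_1}). \tag{12}
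$$

**Very long inputs.** For $n>8n_0$, ordinary subsampling suffices. Take $m=\lceil\sqrt{n_0}\rceil$ and $\pi_j=p=n_0/n$ for $j\ge m$. Typical subsequences have length at most $8n_0$. By (10) and (11),

$$
|\Phi(\bar\omega)|\le e_{8n_0}(f-g)+O(1/m).
$$

Row $i$ of $\bar\omega$ is a mixture that gives weight $pi/\nu_i\ge1-m/(pi)$ to the uniform distribution on $\{1,\dots,i\}$. Its $\ell_1$ distance from that distribution is therefore at most $2\min(1,m/(pi))\le2\sqrt{m/(pi)}$.

Compare the weighted and the ordinary computation. If their states differ by $\Delta_j$ at position $j$, then after one layer they differ at position $i$ by at most

$$
C\Big(\Delta_i+\frac1i\sum_{j\le i}\Delta_j+\sqrt{\frac m{pi}}\Big).
$$

Since $i^{-1}\sum_{j\le i}j^{-1/2}\le2i^{-1/2}$, induction over the layers gives

$$
|(f-g)(X)-\Phi(\bar\omega)|=O\big(\sqrt{m/n_0}\big)=O(n_0^{-1/4}).
$$

Together with (12), this shows that $e_\infty(f-g)\le C\exp(-cN^{c_1})$. For large $N$, the bound is at most $\exp(-N^{c_1/2})$. ∎

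## D Proof of Theorem 4

Let the vocabulary consist of $W$ orthonormal tokens, and identify $\mu$ with its vector of frequencies.

**Implementing a polynomial.** Let $D$ be large and good. Let $p$ be a homogeneous polynomial of degree $D$ in $\mu$, with absolute coefficients summing to at most $1$. We construct $f\in\mathcal T_{1,1,\sigma}$ such that

$$
|f(X)-D^{-22D}p(\mu)|\le D^{-80D}\quad\text{for every input }X. \tag{13}
$$

Put $J=4D$ and $\eta=D^{-20}$. Let $a_i$ be the coefficient of degree $D$ in the $i$-th Lagrange polynomial for the nodes $0,1/J,\dots,1$. Then

$$
\sum_i|a_i|\le\sum_{i=0}^J\frac{2^JJ^J}{i!\,(J-i)!}\le(4e)^J\le11^J .
$$

The weights $a_i$ extract the coefficient of degree $D$ from any polynomial of degree at most $J$. By Cauchy's estimate, $|\beta_j|\le2C_\sigma$. So, for $|z|\le1$ and large $D$,

$$
\Big|11^{-J}\sum_ia_i\,\sigma(\eta zi/J)-11^{-J}\beta_D\eta^Dz^D\Big|
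\le\sum_{j>J}|\beta_j|\eta^j\le\eta^J. \tag{14}
$$

For independent uniform signs $s_1,\dots,s_D$, polarization gives

$$
\mathbb E\Big[s_1\cdots s_D\Big(\frac1D\sum_ls_l\mu_{j_l}\Big)^D\Big]=\frac{D!}{D^D}\,\mu_{j_1}\cdots\mu_{j_D}.
$$

Apply (14) inside this identity, for each monomial of $p$. We obtain a sum $\sum_b\lambda_b\sigma(\langle w_b,\mu\rangle)$, with $\sum_b|\lambda_b|\le1$ and $\|w_b\|\le1$, that is within $\eta^J=D^{-80D}$ of $\gamma p$. Here

$$
\gamma=11^{-4D}\beta_D\eta^DD!/D^D,\qquad |\gamma|\ge D^{-22D}\ \text{ for large }D.
$$

Multiply the $\lambda_b$ by $D^{-22D}/\gamma$.

Work in dimension $2W+1$, with the tokens in the first $W$ coordinates. One head with $A=0$ writes $\mu$ into the next $W$ coordinates. The neurons read these coordinates and write to the last one, which $u$ selects. Assumption 1 holds with $L=1$, and (13) follows.

**A polynomial that detects short inputs.** For a large integer $t$, set $N=\lfloor t^3/10\rfloor$ and $W=t^4$. Define

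$$
q(v)=\frac{1-T_t(1-2v)}{2t^2v},
\qquad
G(\mu)=\sum_{j_1,\dots,j_t}\mu_{j_1}\cdots\mu_{j_t}\;q\big(\mu(\{j_1,\dots,j_t\})\big).
$$

The polynomial $q$ has degree $t-1$, and $q(\sin^2\theta)=\sin^2(t\theta)/(t^2\sin^2\theta)$. Thus $0\le q(v)\le\min(1,1/(t^2v))$ on $[0,1]$. Also, $q(v)\ge0.9$ for $v\le t^{-3}$ and large $t$. On the input that lists every token once, the argument of $q$ is at most $t/W=t^{-3}$. Hence $G\ge0.9$ on that input.

Now let $\mu$ come from an input of length at most $N$, and draw $j_1,\dots,j_t$ independently from $\mu$. Each drawn token has mass at least $1/N$. If the drawn set has mass less than $t/N$, then some draw repeated an earlier one while the earlier draws had mass less than $t/N$. This has probability at most $t^2/N$. Otherwise, the value of $q$ is at most $N/t^3$. For large $t$, therefore,

$$
0\le G(\mu)\le t^2/N+N/t^3\le0.2 .
$$

Choose a good $D\in\{2t,2t+1\}$. Make $G$ homogeneous of degree $D$ by multiplying its terms by powers of $\sum_j\mu_j=1$. The absolute coefficients of $q$ sum to at most $9^t$, so those of $G$ sum to at most $9^tW^D\le D^{4D}$. Applying (13) to $D^{-4D}G$ gives a transformer within $D^{-80D}$ of $D^{-26D}G$.

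Given $\epsilon$, take the largest $t$ with $(2t+1)^{-26(2t+1)}\ge4\epsilon$. Then $t=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$. Multiply the readout by $4\epsilon D^{26D}\le1$. The resulting transformer satisfies

$$
|f-4\epsilon G|\le4\epsilon D^{-54D}\le\epsilon/5 .
$$

Hence $|f|\le\epsilon$ on all inputs of length at most $N=\lfloor t^3/10\rfloor$, while $f\ge3.4\,\epsilon$ on the input that lists every token once. ∎
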